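# One Tree per Point: The Worst-Case Cost of $\ell_\infty$ Margins in Forests of Small Axis-Aligned Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust split criteria aim to make a forest keep the margin that its data offer. We determine how much any criterion can keep, in the worst case, for axis-aligned trees under $\ell_\infty$ perturbations. Take $n$ points in dimension $d\ge\ln^2 n$ whose two classes are at distance at least 2. A forest of $n/2$ small trees keeps the full margin 1. We show that for every fixed $\varepsilon>0$, a forest of $n^{1-\varepsilon}$ polynomial-size trees can guarantee only $\Theta(1/\log\log\min\{n,d\})$, which one tree already achieves. At every radius up to $1/2$, the trees of such a forest must be as large as a single robust tree, up to a constant factor in the exponent. With smaller trees the forest is at chance level on some dataset, even against random noise that does not depend on the model. The bound allows arbitrary real leaf values, so it covers voting, probability averaging and boosting. For $d\ge n$ it holds for every rule that combines the leaves.

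## 1 Introduction

Methods for robust tree ensembles change the split criterion and keep the architecture, a modest number of axis-aligned trees whose outputs are added. Some optimize at one attack budget (Chen et al., 2019; Andriushchenko & Hein, 2019; Vos & Verwer, 2021). Transport-margin splitting (Anonymous, 2027) integrates the certified advantage of a split over a range of budgets. Its guarantees concern one split or certify one given model, and the robustness of the trained forest is established by experiment. That leaves open how much of the available margin a forest can keep, under any criterion.

Known obstructions concern a single tree. Separated data can force a tree of size exponential in the dimension, but the example has exponentially many points (Moshkovitz et al., 2021). In $\ell_\infty$ nearest-neighbor search, polynomial-size decision trees lose a factor $\log\log d$ (Indyk, 2001; Andoni et al., 2008). Neither fact rules out a good forest. An ensemble of $m$ trees with $L$ leaves can have $L^m$ cells, so a quasi-polynomial bound for one tree says nothing about polylogarithmically many. And ensembles do escape eventually, since one tree per point keeps the whole margin.

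This paper shows that, in the worst case, they escape only at about that size. Each point of the hard dataset carries a short key, stored in coordinates whose location depends on the point. To read the key, a tree must first recognize the point through noise, and a small tree does so for very few points. Other trees cannot help, because no tree sees their answers.

**Contributions.** All results are worst-case over separated binary data, for axis-aligned splits and $\ell_\infty$ perturbations. **(1)** For $d\ge\ln^2n$, additive forests of $n^{1-\varepsilon}$ trees need superpolynomial trees to beat chance at any fixed fraction of the margin (Theorem 1). **(2)** For $d\ge n$, the same holds under arbitrary aggregation (Theorem 2). **(3)** For additive forests with $d\ge\ln^2 n$, the size exponent is tight up to a constant at every radius up to half the margin. This determines the best area under the robustness curve that any criterion can guarantee with $n^{1-\varepsilon}$ polynomial-size trees (Corollaries 1 and 2).

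## 2 A Lower Bound for Forests

### 2.1 Setting and main results

A *dataset* is a finite set of points in $\mathbb R^d$ with labels $\pm1$, under the uniform distribution. It is *separated* if points with different labels are at $\ell_\infty$ distance at least 2. A classifier is *$\alpha$-robust* at a point if it returns the point's label on the open cube of radius $\alpha$ around it. On separated data, some classifier is 1-robust at every point.

A *tree* makes splits $x_c\le t$ and stores a real number in each leaf. A *forest* predicts $+1$ exactly when the sum of its trees is positive. Leaf values are unrestricted, and so is the training procedure.

Write $D=\min\{n,d\}$, $\Lambda=\ln D$, $k=\lfloor1/\alpha\rfloor$ and $j=\lfloor k/2\rfloor$. For $\alpha\le1/2$ put
$$
\rho_\alpha=\begin{cases}\Lambda^{1/j}, & k\text{ even},\\ (\Lambda/\ln\Lambda)^{1/j}, & k\text{ odd}.\end{cases}
$$
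For fixed $\alpha$, this exponent tends to infinity with $D$.

**Theorem 1 (Additive forests).** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $d\ge\ln^2n$ and $0<\alpha\le1/2$. There is a separated dataset of at most $n$ points in $\mathbb R^d$, and a random perturbation of each point of $\ell_\infty$ norm less than $\alpha$, such that every forest with*
$$
\text{at most } n^{1-\varepsilon}\text{ trees, each with at most } n^{c\rho_\alpha}\text{ leaves,}
$$
*has accuracy at most $\frac12+D^{-c}$ on the perturbed data. For $1/2<\alpha\le1$, the same holds with $n^{D^c}$ leaves per tree.*

In particular, such a forest is $\alpha$-robust on at most a fraction $\frac12+D^{-c}$ of the points. One tree with $n$ leaves classifies the unperturbed points perfectly. The bound concerns what a forest can represent, so more training samples from the same distribution do not affect it.

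**Theorem 2 (Arbitrary aggregation).** *If $d\ge n$, Theorem 1 holds for every classifier that is a function of the tuple of leaves reached in the trees.*

This includes stacking and any learned embedding of the leaves. Some condition on the dimension is needed here: on bounded data, $O(d/\alpha)$ stumps locate the input in a fine grid, and an unrestricted aggregator can do the rest.

The next three subsections build the dataset. Proofs are in Appendix B.

### 2.2 A feature that reveals little

Fix an integer $p\ge2$ and a real $\rho\ge\max\{p,8\}$. *Level* $v\in\{0,\dots,k+1\}$ is the number $-1+2v/(k+1)$. *Gap* $g\in\{0,\dots,k\}$ is the midpoint of levels $g$ and $g+1$. Features take level values, and noise moves each feature to an adjacent gap, a distance $1/(k+1)<\alpha$.

The gaps $g<j$ and their mirror images are *tail gaps*. The remaining gaps are *central*; there is one if $k$ is even and two if $k$ is odd. A nonzero gap has an *outer* adjacent level, farther from 0, and an *inner* one. Set
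$$
b_j=\begin{cases}1/4,&k\text{ even},\\4^{-p-1}/\rho,&k\text{ odd},\end{cases}\qquad w_g=b_{g+1}^{\rho},\qquad b_g=w_g^{\,p}\qquad(g=j-1,\dots,0).
$$
Thus
$$
\ln(1/b_0)=(p\rho)^j\ln(1/b_j).\tag{1}
$$

Define a random gap $G$ and level $V$, with a joint law symmetric about 0, as follows.

- Tail gap $g<j$ has probability $w_g$. Given it, $V$ is outer with probability $w_g^{p-1}$ and inner otherwise.
- The central gaps share the remaining probability equally. For odd $k$, $V$ is then outer with probability $4b_j$ and inner otherwise. For even $k$, it is either neighbor with probability $1/2$.

Let $\mu$ be the law of $V$ and $\nu$ the law of $G$. The *noise* replaces level $v$ by a draw from $G$ given $V=v$, independently across coordinates. For a nonempty interval $J$ of gaps, define the likelihood ratio
$$
f_J(v)=P(G\in J\mid V=v)/\nu(J).
$$

**Lemma 1 (Rare outcomes carry little information).** *Every gap has $\nu$-mass at least $b_0$, and each of the levels $\pm1$ has $\mu$-mass at least $b_0$. For every $J$,*
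$$
\|f_J\|_{L^p(\mu)}\le\nu(J)^{-2/\rho}.
$$

A *box* is a product $A=\prod_cJ_c$ of nonempty intervals of gaps. It *restricts* coordinate $c$ if $J_c$ omits a gap. We write $\nu(A)=\prod_c\nu(J_c)$ and $f_A(x)=\prod_cf_{J_c}(x_c)$. A noisy copy of $x$ lands in $A$ with probability $\nu(A)f_A(x)$.

### 2.3 Hidden keys

A *block* has $N\ell$ coordinates, divided into groups $\Gamma_1,\dots,\Gamma_N$ of size $\ell$. Choose *addresses* $X_1,\dots,X_N$, which are vectors of levels in these coordinates. For $i\le N$ and a *key* $a\in\{\pm1\}^\ell$, let $x_{i,a}$ be $X_i$ with the coordinates in $\Gamma_i$ overwritten by $a$.

Draw $(i,a)$ uniformly and let $q$ be a noisy copy of $x_{i,a}$. A box *reads key $i$* if it restricts a coordinate in $\Gamma_i$. Put
$$
P(A)=P(q\in A),\qquad S(A)=P(q\in A\text{ and }A\text{ reads key }i).
$$
We regard every tree as partitioning the grid of gaps into boxes. Splits that send all grid points of a node to one side are deleted, which changes no prediction on the grid.

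**Lemma 2 (One tree rarely reads the key).** *Let $0<\eta\le1/20$, $p=\lceil2/\eta\rceil$ and $1\le\ell\le N$, with $N$ sufficiently large in terms of $\eta$. Suppose*
$$
\rho\ge8/\eta^2,\qquad b_0\ge N^{-\eta},\tag{2}
$$
*and put $\gamma=8/(\eta\rho)\le\eta$. The addresses can be chosen so that the points $x_{i,a}$ are pairwise at distance 2 and every tree on the block, of any size, satisfies*
$$
\sum_{\text{leaves }A}S(A)^{1+\gamma}\le N^{-1+8\eta}.
$$

A large tree can always read the key, but it must spread that event over very many leaves. The exponent $1+\gamma$ charges for this. It also makes the bound multiplicative over blocks.

### 2.4 Many blocks

Concatenate $r$ copies of this block, and draw the pair $(i_s,a_s)$ and the noise independently in each block $s$. A leaf is now a product $A_1\times\dots\times A_r$. It *reads block $s$* if $A_s$ reads key $i_s$.

**Lemma 3 (Direct product).** *In the setting of Lemma 2, take any tree on the $r$ blocks with at most $L$ leaves, and any $\Sigma\subseteq\{1,\dots,r\}$. The leaf reached by the noisy point reads every block in $\Sigma$ with probability at most*
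$$
L^\gamma N^{-(1-9\eta)|\Sigma|}.
$$

The label will be a suitably chosen function of all $r$ keys. With high probability, each tree of the forest misses more than an $\eta$ fraction of the keys. The sum of the trees then lies in a linear space of functions of the keys, and that space is too small to correlate with the label. This is why the size of the leaf values does not matter.

## 3 Tightness and the Transport Margin

Two constructions show that both the number of trees and their size in Theorem 1 are essentially optimal.

**Proposition 1 (One tree per point).** *Every separated dataset of at most $n$ points, $n\ge2$, has a forest of at most $n/2$ trees, each with at most $2D+1$ leaves, that is 1-robust at every point.*

The second adapts the separator argument of Indyk (2001) to labeled data. We include it to certify tightness.

**Proposition 2 (One large tree).** *Let $\alpha\le1/2$ and $D\ge16$. Let $\rho\ge2$ satisfy $\rho^j\ln(1/\theta)>2\Lambda$, where $\theta=1/2$ for even $k$ and $\theta=1/\rho$ for odd $k$. Every separated dataset of at most $n$ points has a tree with at most $n^{2\rho+1}$ leaves that is $\alpha$-robust at every point. The value $\rho=8\rho_\alpha$ is admissible.*

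Let $L^\star(n,d,m,\alpha)$ be the least $L$ such that every separated dataset of at most $n$ points in $\mathbb R^d$ has an everywhere $\alpha$-robust forest of at most $m$ trees with at most $L$ leaves each.

**Corollary 1 (No gain from $n^{1-\varepsilon}$ trees).** *Fix $\varepsilon\in(0,1)$. For $n$ large, $d\ge\ln^2n$ and $\alpha\le1/2$,*
$$
n^{c\rho_\alpha}\le L^\star(n,d,m,\alpha)\le n^{17\rho_\alpha}\qquad\text{for all }1\le m\le n^{1-\varepsilon},
$$
*with $c=c(\varepsilon)>0$. For $m\ge n/2$, in contrast, $L^\star\le2D+1$.*

**The whole profile.** Let $\mathrm{acc}_\alpha(h)$ be the fraction of points at which $h$ is $\alpha$-robust. Following the profile of Anonymous (2027), with accuracy in place of balanced accuracy, define
$$
\Phi_h(\alpha)=[2\,\mathrm{acc}_\alpha(h)-1]_+,\qquad\mathcal M(h)=\int_0^1\Phi_h(\alpha)\,d\alpha.
$$
This is the capped transport margin of a whole model rather than of one split. On separated data its maximum over all classifiers is 1.

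**Corollary 2 (The ceiling for every split criterion).** *Fix $\varepsilon\in(0,1)$ and $B\ge5$. Let $\mathcal H$ be the class of forests with at most $n^{1-\varepsilon}$ trees of at most $n^B$ leaves each. For $n$ large and $d\ge\ln^2n$,*
$$
\inf_{\text{data}}\ \sup_{h\in\mathcal H}\ \mathcal M(h)=\Theta_{\varepsilon,B}\!\left(\frac1{\ln\ln D}\right),
$$
*where the infimum is over separated datasets of at most $n$ points in $\mathbb R^d$. A single tree attains this order.*

## 4 Limitations

The results are asymptotic and worst-case. The constant $c$ is exponentially small in $1/\varepsilon$, and the bounds do not predict performance on a given benchmark. Oblique splits and other norms are not covered. We do not determine $L^\star$ for $m=n^{1-o(1)}$ below $n/2$, and for $\alpha>1/2$ we give no matching upper bound on tree size.

## 5 Conclusion

For worst-case $\ell_\infty$ margins in dimension at least $\ln^2n$, adding polynomial-size axis-aligned trees gains only a constant factor until the forest has $n^{1-o(1)}$ of them. No split criterion can change this. A uniform guarantee of a constant fraction of the margin requires almost one tree per point, superpolynomial trees, a different architecture, or assumptions beyond separation.

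## A Related work

**Separation and tree size.** Moshkovitz et al. (2021) ask whether separation yields small robust trees. For bounded data with constant separation they prove a size bound $2^{\Theta(d)}$, and under linear separability they construct small robust risk scores. Their lower bound uses parity on $2^d$ points, which a tree with one leaf per point solves. The datasets here defeat trees far larger than the dataset, and nearly linearly many of them.

**Nearest neighbors in $\ell_\infty$.** The doubly logarithmic loss originates in the data structure of Indyk (2001). Andoni et al. (2008) prove it optimal for decision trees and for data structures with a constant number of probes. The product distribution with doubly exponential tails in Section 2.2 is modeled on theirs. Moment and expansion bounds for noisy queries are used by Panigrahy et al. (2008) and, for $\ell_\infty$, by Kapralov & Panigrahy (2012). Our results for $m=1$ are labeled counterparts of this line of work. What is new is that the bound survives $n^{1-\varepsilon}$ trees.

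**Query and circuit complexity.** Storing an answer at a location that is hard to compute is the idea behind address functions and cheat sheets (Aaronson et al., 2016). Lemma 3 is a direct product theorem in the tradition of Nisan et al. (1999) and Drucker (2012), with the number of leaves as the resource. Passing to a random subcube, on which a weighted sum of few terms has low degree, follows Krause & Pudlák (1997).

## B Proofs

**Lemma 1 (rare outcomes carry little information).** Put $\kappa=4^{1-\rho}$, so that $p\rho\kappa\le1/256$. The tail gaps have total mass $\tau\le3\cdot4^{-\rho}\le\kappa$. Each central gap therefore has mass at least $1/4$. From the definitions, $\mu(v)\ge b_v$ for $v\le j$, and $w_g\ge b_g\ge b_0$. This proves the first sentence of the lemma.

Write $f_g=f_{\{g\}}$. Since $f_g(v)=P(V=v\mid G=g)/\mu(v)$,
$$
\|f_g\|_p^p=E\big[f_g(V)^{p-1}\mid G=g\big].
$$
For a tail gap $g<j$, the ratio is at most $1/w_g$ at the outer level and at most $1/b_{g+1}$ at the inner level. Hence $\|f_g\|_p^p\le1+b_{g+1}^{1-p}\le b_{g+1}^{-p}$, that is,
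$$
\|f_g\|_p\le w_g^{-1/\rho}.\tag{3}
$$
We also use $\nu(J)f_J=\sum_{g\in J}\nu(g)f_g$. The numbers $w_g^{1-1/\rho}$ fall by a factor of at least 2 with each step outward.

*Case 1: $J$ contains no central gap.* Then $J$ lies in one tail, and (3) gives
$$
\|f_J\|_p\le\nu(J)^{-1}\sum_{g\in J}w_g^{1-1/\rho}\le2\nu(J)^{-1/\rho}.
$$
Since $\nu(J)\le\kappa\le2^{-\rho}$, this is at most $\nu(J)^{-2/\rho}$.

*Case 2: $J$ contains all central gaps.* Let $w=1-\nu(J)\le\kappa$ and $\sigma(v)=P(V=v,\,G\notin J)$. Split $\sigma=\sigma_{\rm out}+\sigma_{\rm in}$ according to whether $V$ is the outer or the inner level of $G$. We have $\sigma_{\rm out}\le\mu$ and $\sum_v\sigma_{\rm out}(v)\le\kappa w$. Each level is inner for at most one tail gap, and $w_g\le\kappa b_{g+1}$. So $\sigma_{\rm in}\le\kappa\mu$, while $\sum_v\sigma_{\rm in}(v)\le w$. It follows that $\sum_v\sigma(v)^2/\mu(v)\le4\kappa w$.

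Now $f_J=(1-\sigma/\mu)/(1-w)$, so
$$
Ef_J=1,\qquad E(f_J-1)^2\le5\kappa w,\qquad\max\{1,f_J\}^{p-2}\le2.
$$
Taylor's theorem gives $Ef_J^p\le1+5p^2\kappa w$. Therefore
$$
\ln\|f_J\|_p\le5p\kappa w\le w/\rho\le\rho^{-1}\ln(1/\nu(J)).
$$

*Case 3: $k$ is odd and $J$ contains exactly one central gap.* By symmetry it is gap $j$, and $1/4\le\nu(J)\le1/2$. The ratio $f_j$ is at most 4 at the outer level and equals $1/(1-\tau)$ at the inner level. Thus
$$
\|f_j\|_p^p\le4b_j4^{p-1}+(1-\tau)^{1-p}\le1+\frac1{2\rho}.
$$
By (3), the tail gaps in $J$ add at most $2\kappa/\nu(J)\le8\kappa\le1/(2\rho)$ to the norm. Hence $\|f_J\|_p\le1+1/\rho\le2^{2/\rho}\le\nu(J)^{-2/\rho}$. $\square$

**Lemma 2 (one tree rarely reads the key).** Conditions (1) and (2) imply $\rho\le N^\eta$ and, for large $N$, $k+1\le N$. Indeed, $\rho\le1/b_0$ when $k=1$, and $\rho^j\le\ln(1/b_0)$ otherwise.

Call a box *large* if $\nu(A)\ge N^{-\eta\rho/4}$. By Lemma 1, each split multiplies $\nu$ by a factor in $[b_0,1-b_0]$, and each restricted coordinate contributes a factor of at most $1-b_0$. Put $h=N^{2\eta}\ln N$. A large box then restricts at most $h$ coordinates, and a large node has depth at most $h$. In particular, there are at most $N^{5h}$ large boxes.

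*Choosing the addresses.* Draw all entries independently from $\mu$. For $i\ne i'$, each coordinate outside $\Gamma_i\cup\Gamma_{i'}$ equals $-1$ in $X_i$ and $+1$ in $X_{i'}$ with probability at least $N^{-2\eta}$. Every pair has such a coordinate, except with probability at most $N^2\exp(-(N-2)N^{-2\eta})=o(1)$. Points with the same address and different keys differ by 2 in a key coordinate. So all the points are pairwise at distance 2.

Call $i$ an *outlier* of $A$ if $f_A(X_i)>N^\eta$. For large $A$, independence and Lemma 1 give
$$
\|f_A\|_p\le\nu(A)^{-2/\rho}\le N^{\eta/2}.
$$
By Markov's inequality, each $i$ is an outlier with probability at most $N^{-\eta p/2}\le1/N$, independently over $i$. The probability of at least $u=\lceil N^{3\eta}\rceil$ outliers is at most $1/u!$, and $N^{5h}/u!=o(1)$. We can thus fix addresses that give the required distances and for which every large box has at most $N^{3\eta}$ outliers.

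*Following the path.* Fix a tree. Say that a node $A$ *exposes* $i$ if it reads key $i$ or has $i$ as an outlier. The root exposes nothing. If $A$ does not expose $i$, then it does not restrict the overwritten coordinates, so
$$
P(q\in A\mid i)=\nu(A)f_A(X_i)\le N^\eta\nu(A).\tag{4}
$$
Let $\mathcal E$ be the event that some large node on the path of $q$ exposes $i$. Consider the first such node $A$, with parent $A'$. At most $N^{3\eta}+1$ indices are exposed by $A$ and not by $A'$: the outliers of $A$, and the index of the group containing the coordinate just tested.

Parents of large nodes are large, and nodes of equal depth are disjoint. So the $\nu$-masses of all large nodes sum to at most $h+1$. Apply (4) to $A'$, and count each parent twice, to get
$$
P(\mathcal E)\le2(h+1)(N^{3\eta}+1)N^{\eta-1}\le N^{-1+7\eta}.
$$

For a leaf $A$, write $S(A)=S_1(A)+S_2(A)$, where $S_1$ is the contribution outside $\mathcal E$ and $S_2$ the contribution on $\mathcal E$. Then $\sum_AS_1(A)\le1$ and $\sum_AS_2(A)\le N^{-1+7\eta}$.

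If $S_1(A)>0$, then $A$ is not large. Let $A'$ be its last large ancestor. The next node on the path is not large, so $\nu(A')\le N^{-\eta\rho/4}/b_0$. Outside $\mathcal E$, the node $A'$ does not expose $i$. By (4),
$$
S_1(A)\le N^{2\eta-\eta\rho/4}\le N^{-\eta\rho/8}=N^{-1/\gamma}.
$$
Since $\gamma\le1$,
$$
\sum_AS(A)^{1+\gamma}\le2\sum_A\big(S_1(A)^{1+\gamma}+S_2(A)\big)\le2N^{-1}+2N^{-1+7\eta}\le N^{-1+8\eta}.\qquad\square
$$

**Lemma 3 (direct product).** Let $R_s=S$ for $s\in\Sigma$ and $R_s=P$ otherwise. By independence, the probability in question is $\sum_Au_A$, where $u_A=\prod_sR_s(A_s)$ and $A$ ranges over the leaves.

For a box $C$ in one block, let $W_s(C)$ be the maximum of $\sum_{C'}R_s(C')^{1+\gamma}$ over all trees that partition $C$ into leaves $C'$. Then $W_s(C)\ge R_s(C)^{1+\gamma}$. Also $W_s(C)\ge W_s(C_L)+W_s(C_R)$ for every split of $C$, because trees on the two parts combine into a tree on $C$. At the full block, $W_s\le N^{-1+8\eta}$ for $s\in\Sigma$ by Lemma 2, and $W_s\le1$ otherwise.

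A split of the tree on $r$ blocks changes only one factor of $\prod_sW_s(A_s)$. This product at a node is therefore at least its sum over the two children. Induction gives
$$
\sum_Au_A^{1+\gamma}\le N^{-(1-8\eta)|\Sigma|}.
$$
Hölder's inequality and $\gamma\le\eta$ now yield
$$
\sum_Au_A\le L^{\gamma/(1+\gamma)}N^{-(1-8\eta)|\Sigma|/(1+\gamma)}\le L^\gamma N^{-(1-9\eta)|\Sigma|}.\qquad\square
$$

**Theorem 1 (additive forests).** Put $\eta=\varepsilon/20$, $p=\lceil2/\eta\rceil$, and
$$
N=\lfloor D^\eta\rfloor,\qquad\ell=\lfloor\eta\log_2N\rfloor,\qquad r=\left\lfloor\frac{\ln n}{\ln(2^\ell N)}\right\rfloor.
$$
Since $d\ge\ln^2n$, both $N$ and $\ell$ tend to infinity with $n$. Every largeness requirement below depends only on $\varepsilon$.

*Choosing $\rho$.* For $k\ge2$, take $\rho=c_1\rho_\alpha$ with $c_1=\eta^2/(3p\,4^{p+1})$. When $k$ is odd, $\ln(1/b_j)=\ln(4^{p+1}\rho)\le\ln\Lambda$. For either parity, (1) gives
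$$
\ln(1/b_0)\le\eta^2\Lambda/2\le\eta\ln N.
$$
For $k=1$, take $\rho=4^{-p-1}N^\eta$, so that $b_0=N^{-\eta}$.

Thus (2) holds unless $k\ge2$ and $\rho_\alpha<8/(c_1\eta^2)$. In that exceptional case, a small enough $c$ gives $c\rho_\alpha\le\varepsilon/2$. Use $n$ points on a line with spacing 2, alternating labels and no noise. The tuple of leaves reached is constant on each of at most $n^{1-\varepsilon/2}$ intervals. On each interval, correct predictions outnumber wrong ones by at most one. The accuracy is then at most $\frac12+n^{-\varepsilon/2}$, as required.

From now on assume (2), and consider $m\le n^{1-\varepsilon}$ trees with at most
$$
L=n^{\eta/\gamma}=n^{\eta^2\rho/8}
$$
leaves each. For small $c$, this covers both leaf bounds in the theorem.

*The points.* Take all concatenations $(x_{i_1,a_1},\dots,x_{i_r,a_r})$ of points from Lemma 2. There are $(2^\ell N)^r\le n$ of them, pairwise at distance 2, so every labeling is separated. They use $r\ell N\le N\ln n\le d$ coordinates. Set the other coordinates to zero and leave them unperturbed. From $N^{(1+\eta)(r+1)}>n$ and $N\le n^\eta$ we get
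$$
N^r\ge n^{1-2\eta}.\tag{5}
$$

*The labels.* Let $\Omega=(\{\pm1\}^\ell)^r$ be the set of key tuples. Let $\mathcal F$ be the linear span of all real functions on $\Omega$ that depend on at most $(1-\eta)r$ of the $r$ keys. Then
$$
\dim\mathcal F\le2^r2^{\ell(1-\eta)r}\le\zeta|\Omega|,\qquad\zeta:=2^{1-\eta\ell}\le4N^{-\eta^2}.
$$
For a space of real functions of dimension $\delta$ on $\Omega$, there are at most $(e|\Omega|/\delta)^\delta$ distinct sets $\{f>0\}$ (Devroye et al., 1996, Chapter 13). So $\mathcal F$ defines at most $\exp(\beta^2|\Omega|)$ classifiers, where $\beta^2=\zeta\ln(e/\zeta)$.

By Hoeffding's inequality, a uniformly random labeling agrees with a fixed classifier on more than a fraction $\frac12+\beta$ of $\Omega$ with probability at most $\exp(-2\beta^2|\Omega|)$. Hence some $\chi:\Omega\to\{\pm1\}$ agrees with each of these classifiers on at most a fraction $\frac12+\beta$. Give every point with key tuple $a$ the label $\chi(a)$. The dataset and the noise are now fixed.

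*The forest.* Let $\omega$ record the indices $i_1,\dots,i_r$ and the noise outside the key coordinates. It is independent of $a$. The noise on key coordinates is deterministic, because each of the levels $\pm1$ has only one adjacent gap. So the noisy point is a function $q(\omega,a)$.

Call $\omega$ *bad* if, for some tree and some $a\in\Omega$, the leaf containing $q(\omega,a)$ reads at least $(1-\eta)r$ blocks. Apply Lemma 3, with a union bound over the trees, the $2^{\ell r}$ values of $a$, and the sets $\Sigma$ of size $\lceil(1-\eta)r\rceil$. Using $2^{\ell+1}\le N^{2\eta}$ and (5),
$$
P(\omega\text{ is bad})\le m\,2^{(\ell+1)r}L^\gamma N^{-(1-10\eta)r}\le m\,n^\eta N^{-(1-12\eta)r}\le n^{-5\eta}.
$$

Suppose $\omega$ is not bad. For a leaf $A$, the function $a\mapsto\mathbf 1[q(\omega,a)\in A]$ depends only on the keys of the blocks that $A$ reads. It is therefore either identically zero or a function of fewer than $(1-\eta)r$ keys. The forest's score is a linear combination of these indicators, so it belongs to $\mathcal F$. Its accuracy conditional on $\omega$ is at most $\frac12+\beta$.

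The overall accuracy is at most $\frac12+\beta+n^{-5\eta}\le\frac12+D^{-c}$. $\square$

**Theorem 2 (arbitrary aggregation).** Use one block with $N=\lfloor n/2\rfloor$ and $\ell=1$, and give $x_{i,a}$ the label $a$. Choose $\eta$, $\rho$ and $L$ by the same formulas as above. The verification of (2) still applies. So does the exceptional case, whose proof used only the tuple of leaves.

Let $\omega$ record the index $i$ and the noise outside the key. If the leaf containing $q(\omega,a)$ does not read key $i$, it also contains $q(\omega,-a)$. By Lemma 3 with $r=1$, some tree reads the key with probability at most
$$
mL^\gamma N^{-1+9\eta}\le3n^{-10\eta}.
$$
Otherwise $q(\omega,+1)$ and $q(\omega,-1)$ reach the same tuple of leaves, so exactly one of them is classified correctly. The accuracy is at most $\frac12+3n^{-10\eta}$. $\square$

**Proposition 1 (one tree per point).** If only one class occurs, use a constant tree. Otherwise suppose the positive class is the smaller; the other case follows by changing signs.

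For a positive point $x$, the box $\prod_c(x_c-1,x_c+1]$ contains its open unit cube. The open unit cube of each negative point violates one fixed face constraint of this box. Keep one such constraint per negative point, at most $\min\{2d,n\}$ in all. A chain of splits outputs 1 if all the kept constraints hold and 0 otherwise. Sum these trees over the positive points, and subtract $1/2$ from the leaves of one of them. $\square$

**Proposition 2 (one large tree).** It suffices to treat $\alpha=1/k$. At a split $(c,t)$, send a point $x$ to the left child if $x_c-\alpha<t$ and to the right child if $x_c+\alpha>t$. A point may go to both. Every input in its open cube then reaches a node that holds it. Stop when a node holds only one label or no points, and label the leaf accordingly.

Let $M\ge1$ be the number of differently labeled pairs at a node. We claim that some split satisfies
$$
M_L^\rho+M_R^\rho<M^\rho.\tag{6}
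$$
Both children then hold fewer points than the node. By induction, a node with $n'$ points has at most $n'M^\rho$ leaves below it, which proves the size bound.

Suppose (6) fails for every split. Choose one endpoint of each pair as its *anchor*, and count anchors with multiplicity. In coordinate $c$, let $z_c$ be the midpoint of the $\lceil\theta M\rceil$-th smallest and the $\lceil\theta M\rceil$-th largest anchor values. Then at most $\theta M$ anchors lie above $z_c+(k-2j)\alpha$, and at most $\theta M$ lie below $z_c-(k-2j)\alpha$:

- For even $k$, this holds because $z_c$ is a median.
- For odd $k$, it holds if the two values differ by less than $2\alpha$. If they differed by at least $2\alpha$, the split at $z_c$ would remove at least $\theta M$ pairs from each child. That would give (6), since $2(1-1/\rho)^\rho<1$.

By separation, every pair has an endpoint at distance at least 1 from $z=(z_c)_c$. After a reflection, there is therefore a coordinate $c$ in which a fraction
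$$
u_1\ge\max\{1/(2d),\,1/M\}\ge D^{-2}
$$
of the pairs have an endpoint with $x_c\ge z_c+1$.

For $i=1,\dots,j$, put $t_i=z_c+1-(2i-1)\alpha$. Let $u_{i+1}$ be the fraction of pairs whose anchor exceeds $t_i-\alpha$ in coordinate $c$. The split at $t_i$ has $M_L\le(1-u_i)M$ and $M_R\le u_{i+1}M$. Since (6) fails,
$$
u_{i+1}^\rho\ge1-(1-u_i)^\rho\ge u_i.
$$
Moreover $t_j-\alpha=z_c+(k-2j)\alpha$, so $u_{j+1}\le\theta$. Hence $\theta^{\rho^j}\ge u_1\ge D^{-2}$, contradicting the hypothesis on $\rho$.

Finally, take $\rho=8\rho_\alpha$. For even $k$, $\rho^j\ln2\ge8\Lambda\ln2>2\Lambda$. For odd $k$, $\ln\rho\ge(\ln\Lambda)/(2j)$, so $\rho^j\ln\rho\ge8^j\Lambda/(2j)>2\Lambda$. $\square$

**Corollary 1 (no gain from $n^{1-\varepsilon}$ trees).** Combine Theorem 1 with Propositions 1 and 2, noting that $\rho_\alpha\ge1$. $\square$

**Corollary 2 (the ceiling for every split criterion).** For the lower bound, let $j$ be the least integer with $2^j\ln2>2\Lambda$, and put $\alpha=1/(2j)$. Proposition 2 with $\rho=2$ gives a tree with at most $n^5$ leaves and $\mathcal M\ge\alpha=\Omega(1/\ln\Lambda)$.

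For the upper bound, take $j=\lfloor c'\ln\Lambda\rfloor$ and $\alpha=1/(2j)$. Choose $c'=c'(\varepsilon,B)>0$ so small that $c\rho_\alpha\ge c\,e^{1/c'}\ge B$. On the dataset of Theorem 1, every $h\in\mathcal H$ has $\Phi_h(\alpha)\le2D^{-c}$. The profile is nonincreasing and at most 1, so
$$
\mathcal M(h)\le\alpha+2D^{-c}=O(1/\ln\Lambda).\qquad\square
$$
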